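# Deterministic Bayesian Inference and Polytope Volumes in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chains integrate log-concave densities in polynomial time, while the general-purpose deterministic methods in the literature take time exponential in the dimension $d$. We show that the exponential cost can be avoided for explicit models. For Bayesian logistic regression, we compute the marginal likelihood, posterior mean and posterior covariance to inverse polynomial accuracy in deterministic time $\exp(\tilde O(d^{3/5}))$, for arbitrary polynomially bounded data. The same bound holds for the volume and the Gaussian measure of a polytope with polynomially many facets. The main ingredient is a nearly dimension-free regularity theorem for the optimal transport map from a Gaussian to the posterior. It allows the normalizing constant to be computed by a convex program on a finite set of particles that match Gaussian moments.

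## 1 Introduction

Bayesian learning requires the normalizing constants and moments of high-dimensional densities. For log-concave densities, Markov chain Monte Carlo computes these to relative error $\varepsilon$ in time polynomial in $d$ and $1/\varepsilon$ (Dyer et al., 1991; Lovász & Vempala, 2006), but it relies on randomness. Deterministic approximations such as Laplace's method and expectation propagation are fast, but their error cannot be prescribed. Quadrature reaches any accuracy, at a cost exponential in $d$. It is a long-standing question how much of this gap is due to randomness.

For a convex body given by an oracle, deterministic volume estimation needs exponentially many queries (Elekes, 1986; Bárány & Füredi, 1987), and Dadush & Vempala (2013) essentially attain the optimal trade-off. As Chen et al. (2024) point out, these lower bounds leave the problem open for explicit inputs. Exact formulas for polytopes sum over exponentially many vertices (Lawrence, 1991). Faster deterministic schemes exist for special families, including truncated hypercubes (Gunluk, 2026) and certain Gaussian integrals and perturbed cross-polytopes (Barvinok, 2026).

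However, none of these covers a general polytope with $\mathrm{poly}(d)$ facets, or logistic regression with general covariates. For either problem, we know of no published deterministic algorithm that achieves even a constant factor in time $2^{o(d)}$.

**Our Results** We solve both problems to relative error $1/\mathrm{poly}(d)$ in deterministic time
$$\exp\big(d^{3/5}\,\mathrm{polylog}\, d\big).$$
Call a model *$R$-soft* if every linear predictor has posterior standard deviation $O(R)$. The result follows from three facts.

*i*) The Brenier map from a Gaussian to an $R$-soft posterior in isotropic position is smooth at scale $R^{-1/2}$, up to logarithms. The likelihood itself varies at the much finer scale $R^{-1}$.

*ii*) Consequently, a convex program on particles that match $\tilde O(R^{3/2})$ Gaussian moments computes the normalizing constant of an $R$-soft model.

*iii*) Every model is close to a computable mixture of $\exp(\tilde O(d/R))$ models that are $R$-soft.

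Taking $R\approx d^{2/5}$ balances the two costs.

## 2 Background

We write $C$ for universal constants whose values may change. The number $N$ bounds the size of the instance and is assumed larger than a universal constant, and $\Lambda=\log N$. We use $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_p$ for $L^p$ norms. Running times are in the real arithmetic model, with exponentials, logarithms and symmetric eigendecompositions available at polynomial cost.

**Logistic Potentials** Let $\varphi(t)=\log(1+e^t)$. We consider densities $\pi=e^{-V}/Z$ on $\mathbb R^d$ with
$$V(x)=Q(x)+\sum_{j=1}^m c_j\varphi(z_j(x)),\qquad z_j(x)=a_j^\top x+b_j,\qquad c_j\ge1, \tag{1}$$
where $Q$ is a strictly convex quadratic. Logistic regression with a standard Gaussian prior is the case $Q=|x|^2/2$, $c_j=1$. The normalizing constant, mean and covariance are all encoded in
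$$M(V)=\int \binom1x\binom1x^{\!\top}e^{-V(x)}\,dx .$$
An estimate $\hat M$ has *accuracy* $\varepsilon$ if $e^{-\varepsilon}M(V)\preceq\hat M\preceq e^{\varepsilon}M(V)$.

**Log-Concave Measures** We use the following standard facts.

- $\mathbb E V\le\min V+d$ and $\mathbb Ee^{(V-\min V)/2}\le2^d$.
- A nonconstant affine function $\ell(x)$ has a log-concave density bounded by $1/\mathrm{sd}(\ell)$, and $\mathbb P(|\ell|>t\,\mathbb E|\ell|)\le Ce^{-t/C}$.
- $\mathrm{Var} f\le\mathbb E[\nabla f^\top(\nabla^2V)^{-1}\nabla f]$ (Brascamp & Lieb, 1976).
- $\mathrm{Var} f\le C\log(d+1)\,\|\mathrm{Cov}\,\pi\|\;\mathbb E|\nabla f|^2$ (Klartag, 2023).

**The Brenier Map and Stein's Identity** Let $\gamma=\mathcal N(0,I_d)$. There is a convex $\Phi$, normalized by $\mathbb E_\gamma\Phi=0$, whose gradient pushes $\gamma$ to $\pi$. Its Hessian $H$ satisfies
$$V(\nabla\Phi(w))-\log\det H(w)=\tfrac12|w|^2+\tfrac d2\log 2\pi-\log Z. \tag{2}$$
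Since $\nabla^2V$ is bounded above and below, so is $H$, by the contraction theorem of Caffarelli (2000) applied in both directions. Interior Evans–Krylov and Schauder estimates on balls of radius $1/(1+|w|)$ then show that $\Phi$ is smooth, with derivatives of polynomial growth. We use these facts only qualitatively.

Following Kolesnikov (2014), let
$$Lf=\mathrm{tr}(H^{-1}\nabla^2f)-\nabla V(\nabla\Phi)^\top\nabla f .$$
This is the Stein operator of $\pi$ applied to the field $\nabla f$, viewed as a function of $x=\nabla\Phi(w)$. Stein's identity gives
$$\mathbb E_\gamma Lf=0,\qquad \mathbb E_\gamma[uLf]=-\mathbb E_\gamma[\nabla u^\top H^{-1}\nabla f]. \tag{3}$$

**Gaussian Analysis** Let $\mathsf N$ and $P_\zeta$ multiply the Hermite component of degree $k$ by $k$ and $\zeta^k$, respectively. Meyer's inequalities (Nualart, 2006, §1.5) give, for Hilbert-valued $f$,
$$\|\mathsf Nf\|_4\le C(\|\nabla f\|_4+\|\nabla^2f\|_4),\qquad \sum_{k\le2}\|\nabla^kf\|_4\le C\|(1+\mathsf N)f\|_4. \tag{4}$$
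By Weissler (1979), $P_\zeta$ is a contraction of $L^4(\gamma)$ for all complex $\zeta$ in the lens $2|\mathrm{Im}\,\zeta|\le\sqrt3(1-|\zeta|^2)$.

## 3 Deterministic Inference by Moment Matching

Section 3.1 states the regularity theorem, and Section 3.2 turns it into an algorithm for soft models. Section 3.3 removes the softness assumption, and Section 3.4 treats polytopes. Complete proofs are in the appendix.

### 3.1 The Brenier Map of a Soft Model Is Smooth

**Assumption 1.** *The potential (1) satisfies $I/4\preceq\mathrm{Cov}\,\pi\preceq4I$ and $|a_j|\le R$, where $R\ge1$. All of $d,m,R,c_j,|b_j|,|\mathbb E_\pi x|$ are at most $N$.*

A logistic factor with a large covariate acts as a wall of thickness $1/R$. A monotone map must compress space as it approaches such a wall, by a factor of about $R$ in the normal direction. Near the wall, $z_j(\nabla\Phi)$ therefore has gradient of order $\sqrt R$ instead of $R$. The following theorem extends this gain to derivatives of high order. Write $H_s=(1-s)I+sH$.

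**Theorem 2.** *Suppose Assumption 1 holds and $s\in[0,1]$. Let $u$ be one of $\Phi$, $\tanh(sz_j(\nabla\Phi))$, $\tanh^2(sz_j(\nabla\Phi))$, or an entry of $H_s^{-1}$. Then*
$$\|\nabla^ku\|_{L^4(\gamma)}\le N^C(\sqrt R\,\Lambda^C)^k,\qquad 0\le k\le\Lambda^2 .$$

The proof uses versions of the classical Pogorelov, Calabi and Bernstein estimates, carried out in operator norms so that the dimension enters only through logarithms. The underlying curvature identities are those of Kolesnikov (2014) and Klartag & Kolesnikov (2017).

### 3.2 Moment Matching Solves Soft Models

Let $\mu$ be a finitely supported probability measure that agrees with $\gamma$ on polynomials of degree at most $4K$. It can be built in time $(d+1)^{O(K)}$: add one coordinate at a time using a Gauss–Hermite rule, and prune the support by Carathéodory's theorem, as in Koller & Megiddo (1994).

For a small $\eta>0$, let $\log_\eta$ equal $\log$ on $[\eta,\infty)$ and its tangent line below $\eta$. Over a ball of polynomials $\Psi$ of degree at most $K$, we minimize the convex function
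$$J(\Psi)=\mathbb E_\mu\big[V(\nabla\Psi)-\mathrm{tr}\log_\eta\nabla^2\Psi\big]. \tag{5}$$

This is the transport objective of El Moselhy & Marzouk (2012), evaluated on $\mu$. Its analysis uses two observations that Liu & Wang (2018) made for Stein variational gradient descent. Stationarity of a particle system amounts to matching Stein identities on a finite-dimensional space, and exactness on a space gives accuracy for functions near it. Here the identities are (3). The difficulty is that Theorem 2 gives closeness to polynomials under $\gamma$, whereas we need it under $\mu$. We transfer it through quadratic identities, whose residuals have the same $L^2$ norm under both measures.

**Theorem 3.** *Under Assumption 1, $M(V)$ can be computed deterministically to accuracy $1/N$ in time $\exp(R^{3/2}\Lambda^C)$.*

### 3.3 Every Model Is a Small Mixture of Soft Models

For $\theta<1$ we have $\varphi(\theta t)/\theta\ge\varphi(t)$. Each likelihood factor is thus a softer factor plus a nonnegative remainder located near its wall. We show that a typical point uses only $\tilde O(1+d/R)$ remainders, provided that only predictors with standard deviation above $R$ are softened. These remainders can be enumerated, and $O(\Lambda^2)$ rounds make the model soft.

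**Theorem 4.** *Let $V(x)=|x|^2/2+\sum_{j=1}^m\varphi(a_j^\top x+b_j)$, and suppose $d,m,|a_j|,|b_j|,1/\varepsilon\le N$. Then $M(V)$ can be computed deterministically to accuracy $\varepsilon$ in time $\exp(d^{3/5}\Lambda^C)$.*

Predictive probabilities are ratios of two normalizing constants, so they are obtained with relative error as well.

### 3.4 Volumes and Gaussian Measures of Polytopes

**Corollary 5.** *Let $\mathcal P=\{x:a_j^\top x+b_j\le0,\ j\le m\}$, where $|a_j|=1$ and $d,m,|b_j|,1/\varepsilon\le N$. Suppose $\mathcal P$ contains a ball of radius $1/N$ centered within distance $N$ of the origin. Then $\gamma(\mathcal P)$ can be computed deterministically within a factor $e^{\pm\varepsilon}$ in time $\exp(d^{3/5}\Lambda^C)$. If $\mathcal P$ lies in the centered ball of radius $N$, the same holds for its volume.*

**Remark** Ellipsoidal rounding brings any full-dimensional rational polytope to this form in polynomial time, with $N=\mathrm{poly}(d,m,1/\varepsilon)$ (Grötschel et al., 1988). The marginal likelihood of probit Gaussian process classification with $n$ observations is the Gaussian measure of a cone in $\mathbb R^{2n}$. For a polynomially bounded kernel it is therefore computable in time $\exp(\tilde O(n^{3/5}))$.

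## 4 Conclusion

For explicit logistic models and polytopes, deterministic integration does not need exponential time. The bound is asymptotic, and we have not optimized the logarithmic factors. The exponent $3/2$ in Theorem 3 arises only from approximating by polynomials in $L^4$ instead of $L^2$. Replacing it by $1$ would give time $\exp(\tilde O(\sqrt d))$. Whether quasi-polynomial time is possible remains open.

## A Proof of Theorem 2

For a random variable $X\ge0$, write $X\lesssim t$ if $\|X\|_p\le tp^C$ for all $p\ge\Lambda$. This relation is preserved by products and by maxima of $N$ variables. Let $C_P=C\Lambda\ge1$ bound the Poincaré constant of $\pi$. Functions of $x$ are evaluated at $x=\nabla\Phi(w)$, and terms with $a_j=0$ are dropped.

Put $\omega_j=c_j\varphi''(z_j)$ and $h_j=a_j^\top Ha_j$. We have $|\varphi'''|,|\varphi''''|\le\varphi''$, and Cauchy's estimate gives $|\varphi^{(\nu)}|\le C^\nu\nu!\,\varphi''$ for $\nu\ge2$. The Brascamp–Lieb inequality gives $\nabla^2Q\preceq4I$.

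### A.1 Tensor Calculus

We measure tensors in the metric $H$. That is, at each point we express them in the frame formed by the columns of $H^{-1/2}$. Let $S_k=\nabla^k\Phi$, and let $\Theta=S_3$ have matrix slices $\Theta_i$. In this frame, define
$$\alpha_j=dz_j=H^{1/2}a_j,\qquad U=H^{-1},\qquad G=\sum_i\Theta_i^2=(\mathrm{tr}\,\Theta_i\Theta_l)_{il},$$
$$B=V_2=H^{1/2}\nabla^2V\,H^{1/2},\qquad B_0=\sum_j\omega_j\alpha_j\alpha_j^\top,\qquad V_\nu=\sum_jc_j\varphi^{(\nu)}(z_j)\,\alpha_j^{\otimes\nu}\quad(\nu\ge3).$$
Note that $|\alpha_j|^2=h_j$.

Let $L$ act on each component in the original coordinates. Differentiating (2) gives $L\nabla\Phi=-w$ and $LS_2=G+B-U$. For a list $\mathcal I$ of $k\ge3$ indices it gives
$$L\Phi_{\mathcal I}=\sum_{\nu\ge2}(-1)^\nu\sum\mathrm{tr}(\nabla^2\Phi_{\mathcal I_1}\cdots\nabla^2\Phi_{\mathcal I_\nu})+\sum_{\nu\ge2}\sum V_\nu[\nabla\Phi_{\mathcal I_1},\dots,\nabla\Phi_{\mathcal I_\nu}]. \tag{6}$$
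The inner sums run over partitions of $\mathcal I$ into $\nu$ blocks, cyclically ordered in the first sum. We call the two kinds of terms *cycles* and *stars*.

For a matrix $A$, let $A\cdot S$ be the sum of its actions on the slots of $S$. The connection $D_i=\partial_i-\frac12(\partial_iH\,H^{-1})\cdot$ preserves $H$, so it commutes with contractions. In the original coordinates, set $\mathcal L=\sum(H^{-1})_{il}D_iD_l-\sum\partial_iV\,D_i$. Expanding and using the formula for $LS_2$ gives, in the frame,
$$\mathcal LS=LS-\sum_i\Theta_i\cdot\partial_iS+\tfrac14\sum_i\Theta_i\cdot\Theta_i\cdot S-\tfrac12(B-U)\cdot S. \tag{7}$$
In particular,
$$\mathcal L\,df=d(Lf)+\big(\tfrac14G+\tfrac12(B+U)\big)df. \tag{8}$$
For $S=S_k$ with $k\ge3$, the second term of (7) cancels the two-block cycles that have a singleton block. The two-block stars with a singleton block sum to $B\cdot S_k$. Hence
$$\mathcal LS_k=\tfrac12(B+U)\cdot S_k+\tfrac14\sum_i\Theta_i\cdot\Theta_i\cdot S_k+(\text{remaining cycles and stars}), \tag{9}$$
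and $S_{k+1}$ does not appear.

For a positive semidefinite field $Y$ and $q\ge2$, convexity gives $L\,\mathrm{tr}\,Y^q\ge q\,\mathrm{tr}(Y^{q-1}\mathcal LY)$. By (3),
$$\mathbb E\,\mathrm{tr}(Y^{q-1}\mathcal LY)\le0. \tag{10}$$
The same holds with $L$ in the original coordinates. We combine (10) with Hölder's inequality. If $Y$ has size $n$ and $\mathbb E\,\mathrm{tr}\,Y^p\le\mathbb E[X^\beta\,\mathrm{tr}\,Y^{p-\beta}]$, then $\|Y\|$ has $L^p$ norm at most $n^{1/p}\|X\|_p$. With two terms on the right, apply this to the larger one.

For a tensor of order at least two, let $\|S\|$ be the largest operator norm over all splits of its indices into nonempty sets of rows and columns. Then $|S|\le\sqrt d\,\|S\|$.

**Lemma 6.** *Contract $S$ with $T$ along one or more pairs of indices, leaving each at least one free index. The result has norm at most $\|S\|\,\|T\|$.*

*Proof.* Let $\mathcal K$ be the contracted indices. Take a split with rows $(\mathcal A_1,\mathcal B_1)$ and columns $(\mathcal A_2,\mathcal B_2)$, where the $\mathcal A$'s come from $S$ and the $\mathcal B$'s from $T$. After transposing if needed, $\mathcal A_1$ and $\mathcal B_2$ are nonempty. The matrix is then the product of $S_{\mathcal A_1;\mathcal A_2\mathcal K}\otimes I$ and $I\otimes T_{\mathcal K\mathcal B_1;\mathcal B_2}$. ∎

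Applied repeatedly, the lemma bounds each term of (9) by the product of the norms of its factors.

### A.2 Second and Third Derivatives

**Lemma 7.** *Let $r=\max_jh_j/(6+|z_j|)$. Then*

*(a) $\|H\|\lesssim1$; (b) $\|U\|\lesssim R$; (c) $r\lesssim R$; (d) $\|B\|\lesssim R$; (e) $\|\Theta\|^2=\|G\|\lesssim R$.*

*Proof of (a).* Pair (8) with $df$ and integrate. Since $df^\top U\,df$ is the squared gradient of $f$ in the variable $x$,
$$\mathbb E(Lf)^2\ge\tfrac12\mathbb E[df^\top U\,df]\ge\mathrm{Var} f/(2C_P).$$
The metric $H$ is complete, so $L$ is essentially self-adjoint on test functions. Its spectral gap is therefore at least $(2C_P)^{-1/2}$.

Work in the original coordinates, where $LH\succeq-I$. Let $m_p=\mathbb E\,\mathrm{tr}\,H^p$ and $Y=\mathbb EH^q$. Expand $\mathbb EL\,\mathrm{tr}\,H^{2q}=0$ in an eigenbasis of $H$, and use
$$(s^q-t^q)^2\le q(s-t)(s^{2q-1}-t^{2q-1}).$$
This bounds the sum of the Dirichlet energies (3) of the entries of $H^q$ by $q\,m_{2q-1}$. Hence $\mathbb E|H^q-Y|^2\le\sqrt{2C_P}\,q\,m_{2q-1}$.

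Let $\Pi\preceq H/8$ project onto the eigenvalues of $H$ above $8$. Since $\mathbb EH=\mathbb E[xw^\top]$ has norm at most $2$, we get $\mathbb E|\Pi Y|^2\le|Y|^2/4\le m_{2q}/4$. Therefore
$$m_{2q}\le8m_{2q-1}+2\mathbb E|H^q-Y|^2+2\mathbb E|\Pi Y|^2\le Cq\sqrt{C_P}\,m_{2q-1}+\tfrac12m_{2q},$$
and Hölder's inequality gives (a).

*Proof of (b).* We first show $\|\nabla^2V\|\lesssim R^2$. Let
$$W=\sum_j\omega_ja_ja_j^\top,\qquad\kappa=R^2\Lambda^3,\qquad F=\mathbb EW+\kappa I .$$
Then $X=F^{-1/2}WF^{-1/2}=\sum\omega_jv_jv_j^\top$ with $|v_j|^2\le\Lambda^{-3}$. Let $\Gamma$ be the sum of the squared derivatives of $X$ along the columns of $(\nabla^2V)^{-1/2}$. The matrix with entries $\sqrt{\omega_j\omega_l}\,a_j^\top(\nabla^2V)^{-1}a_l$ is at most $I$, so
$$\Gamma\preceq\sum_j\omega_j|v_j|^2v_jv_j^\top\preceq\Lambda^{-3}X .$$

As in Huang & Tropp (2021), let $Y=X-X'$ with $X'$ an independent copy. For odd $q$ the entries of $Y^q$ are centered, so Brascamp–Lieb gives
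$$\mathbb E\,\mathrm{tr}\,Y^{2q}\le q^2\,\mathbb E\,\mathrm{tr}[Y^{2q-2}(\Gamma+\Gamma')].$$
For $q\ge\Lambda$, the $L^{2q}$ norm $t$ of $\|X-\mathbb EX\|$ thus satisfies $t^2\le Cq^2\Lambda^{-3}(1+t)$. This gives $\|X\|\lesssim1$. With $q\approx\Lambda$, it also shows that $W+\kappa I\succeq F/2$ outside an event of probability $1/N$.

Next we use a variant of Brascamp–Lieb (cf. Cordero-Erausquin, 2017):
$$\mathrm{Var} f\le(1+\kappa C_P)\,\mathbb E[\nabla f^\top(\nabla^2V+\kappa I)^{-1}\nabla f].$$
To see it, let $\mathcal A=\Delta-\nabla V^\top\nabla$. Bochner's formula and the Poincaré inequality give $\mathbb E[\nabla u^\top(\nabla^2V+\kappa I)\nabla u]\le(1+\kappa C_P)\mathbb E(\mathcal Au)^2$. Now apply Cauchy–Schwarz to $\mathbb E[f\mathcal Au]=-\mathbb E[\nabla f^\top\nabla u]$, and use the density of the functions $\mathcal Au$ among centered functions.

Take $f$ linear along a top eigenvector of $F$. Then
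$$\tfrac14\le(1+\kappa C_P)\big(2/\|F\|+1/(\kappa N)\big),$$
so $\|F\|\le16(1+\kappa C_P)$. It follows that $\|\nabla^2V\|\lesssim R^2$.

Finally, the formula for $LS_2$ gives $L(H^{-1})\succeq H^{-2}-\nabla^2V$ in the original coordinates. By (10), $\mathbb E\,\mathrm{tr}\,H^{-p}\le\mathbb E[\|\nabla^2V\|\,\mathrm{tr}\,H^{2-p}]$, which proves (b).

*Proof of (c).* Fix $j$ and omit the index. We have $Lz=-a^\top w$, $Lh\ge\alpha^\top G\alpha+\omega h^2-|a|^2$, and $|dh|^2\le h\,\alpha^\top G\alpha$. Thus $L\log h\ge\omega h-|a|^2/h$.

Let $\rho=4+\varphi(z)+\varphi(-z)\le6+|z|$. Since $\rho'^2=1-4\varphi''$, $\rho''=2\varphi''$ and $c_j\ge1$,
$$\omega+\rho'^2/\rho^2-\rho''/\rho\ge\varphi''/2+\rho'^2/\rho^2\ge1/\rho^2 .$$
So $y=h/\rho$ satisfies
$$L\log y\ge(y-|a|^2/y-|a^\top w|)/\rho .$$
By (3), $\mathbb E[y^{p-1}L\log y]\le0$. Hölder's inequality for the measure $\gamma/\rho$ now gives $\mathbb E[y^p/\rho]\le(CR\sqrt p)^p$. Since $\mathbb E\rho\le N^C$, Cauchy–Schwarz gives $y\lesssim R$.

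*Proof of (d).* Let $k_0=\lfloor\Lambda^2\rfloor+2$ and $\tau=1+\|H\|+(6+2\Lambda^3)r\lesssim R$. If $|z_j|\le2\Lambda^3$ then $h_j\le\tau$. Otherwise $\omega_j\le N^{-k_0-3}$ and $h_j\le N^2\tau$. Hence
$$\sum_j\omega_jh_j^{\nu/2}\alpha_j\alpha_j^\top\preceq\tau^{\nu/2}(B_0+\tau I),\qquad0\le\nu\le k_0. \tag{11}$$

By (8), $\mathcal L\alpha_j=\Xi\alpha_j$ with $\Xi=\frac14G+\frac12(B-U)$. Also $L\omega_j\ge-\omega_j(\xi+h_j)$, where $\xi=\max_j|a_j^\top w|\lesssim R$. In $\mathcal L(\omega_j\alpha_j\alpha_j^\top)$, completing the square bounds the terms containing $D\alpha_j$ below by $-2\omega_jh_j\alpha_j\alpha_j^\top$. Therefore
$$\mathcal LB_0\succeq\Xi B_0+B_0\Xi-\xi B_0-3\tau(B_0+\tau I).$$
Since $G\succeq0$ and $B\succeq B_0$, (10) gives
$$\mathbb E\,\mathrm{tr}\,B_0^p\le\mathbb E\big[(\|U\|+\xi+3\tau)\,\mathrm{tr}\,B_0^{p-1}+3\tau^2\,\mathrm{tr}\,B_0^{p-2}\big].$$
So $\|B\|\le\|B_0\|+4\|H\|\lesssim R$.

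*Proof of (e).* For unit vectors $u_j$, Cauchy–Schwarz and the Schur product theorem give $\|\sum t_ju_j^{\otimes\nu}\|\le\|\sum|t_j|u_ju_j^\top\|$. With (11), this yields
$$\|V_\nu\|\le C^\nu\nu!\,(\|B\|+\tau)^{\nu/2},\qquad2\le\nu\le k_0. \tag{12}$$
For $k=3$, equation (9) reads
$$\mathcal L\Theta=\tfrac12(B+U)\cdot\Theta+\tfrac14G\cdot\Theta-\tfrac12\big(\mathrm{tr}\,\Theta_i\Theta_l\Theta_n\big)_{iln}+V_3 .$$
Diagonalize $G$, with eigenvalues $\lambda_i=|\Theta_i|^2$, and pair the $i$th slice with $\Theta_i$. The first term contributes a nonnegative amount, so
$$(\mathcal LG)_{ii}\ge\tfrac12\lambda_i^2+\sum_l\big[\mathrm{tr}(\Theta_i^2\Theta_l^2)-\mathrm{tr}(\Theta_i\Theta_l\Theta_i\Theta_l)\big]-2\|V_3\|\sqrt{\lambda_i}.$$
Each bracket is nonnegative. By (10), $\mathbb E\,\mathrm{tr}\,G^p\le4\,\mathbb E[\|V_3\|\,\mathrm{tr}\,G^{p-3/2}]$, and $\|V_3\|\lesssim R^{3/2}$ by (12). ∎

### A.3 Higher Derivatives

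Let $T_k=S_k$ for $k\ne4$, and $T_4=D\Theta$. The latter is symmetric: it equals $S_4$ minus half the sum, over the three pairings of its indices, of the contraction of $\Theta$ with $\Theta$ along one index. Applying $\mathcal L$ to this correction produces, for each pairing, minus the double contraction of $D\Theta$ with itself. These cancel the terms of (9) that are quadratic in $T_4$. Thus for every $k\ge4$, $\mathcal LT_k$ contains $T_k$ only linearly.

Assign weight $k-2$ to $T_k$, weight $\nu$ to $V_\nu$, and weight $2$ to $U$. For a quantity of weight $n$, let $[\cdot]_p$ denote the $L^{p/n}$ norm of its tensor norm. This is submultiplicative by Hölder's inequality. By Lemma 7 there is a universal $c$ such that $\sigma=\sqrt R\,p^c$ bounds the $L^p$ norms of $\|\Theta\|$, $\|U\|^{1/2}$ and $(\|B\|+\tau)^{1/2}$. Set $\delta=p^{-c'}$ and $A=\sigma/\delta$.

**Lemma 8.** *For a large universal $c'$, we have $[T_k]_p\le k!\,\delta A^{k-2}$ for all $p\ge\Lambda^6$ and $3\le k\le k_0$.*

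*Proof.* The case $k=3$ is Lemma 7. Assume the claim through order $k$. The same bound, up to a factor $2$, then holds for $S_4$ when $k\ge4$.

There are at most $k^\nu$ choices of $\nu$ block sizes $n_i$, each giving $k!/\prod n_i!$ ordered partitions. In a cycle, each block contributes at most $2(n_i+2)!\,\delta A^{n_i}$. In a star, $V_\nu$ contributes $\nu!(C\delta A)^\nu$ and each block at most $2(n_i+1)!\,A^{n_i-1}$; the factor $\nu!$ converts unordered partitions into ordered ones. So the terms of (9) with $\nu$ blocks total at most $k!A^k(Ck^3\delta)^\nu$.

Sum over $\nu\ge2$, and do the same at order $k+1$ after separating the terms that contain $T_{k+1}$. With $E=DT_k-T_{k+1}$, we obtain
$$[E]_p\le k^Ck!\,\delta^2A^{k-1},\qquad[\mathcal LT_k]_p\le k^Ck!\,\delta^2A^k,\qquad\|\mathcal LT_{k+1}\|\le\kappa\|T_{k+1}\|+F .$$
Here $\kappa$ has weight $2$ and $[\kappa]_p\le k^C\delta A^2$, while $F$ has weight $k+1$ and $[F]_p\le k^Ck!\,\delta^2A^{k+1}$. The corrections at order four add boundedly many products that obey the same bounds.

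By symmetry, $\|T_{k+1}\|$ is attained by a split with $n\le k-1$ column indices. Flatten $T_k$ and $T_{k+1}$ with $n$ column indices, and put
$$Y=T_{k+1}^\top T_{k+1}+\lambda T_k^\top T_k,\qquad\lambda=\sqrt\delta A^2 .$$
The Leibniz rule and $(DT_k)^\top DT_k\succeq\frac12T_{k+1}^\top T_{k+1}-\|E\|^2I$ give $\mathcal LY\succeq\lambda(Y-XI)$, where
$$X=\lambda\|T_k\|^2+2\|E\|^2+2\|T_k\|\,\|\mathcal LT_k\|+2\|T_{k+1}\|\,\|\mathcal LT_{k+1}\|/\lambda .$$
Apply (10) with $q=p/(2k-2)\ge k\Lambda$. It bounds the $L^q$ norm of $\|Y\|$ by $e\|X\|_q$.

Let $f(p)=[T_{k+1}]_p^2$, $b(p)=(k!\,\delta A^{k-1})^2$ and $p'=p(k+1)/(k-1)$. Bound the first three terms of $X$ at exponent $p$. Bound the last at exponent $p'$, using
$$2\|T_{k+1}\|F/\lambda\le\sqrt\delta\,\|T_{k+1}\|^2+F^2/(\sqrt\delta\lambda^2).$$
Passing from $p$ to $p'$ changes these bounds, and $b$, by at most a factor $C'$ that depends only on $c,c'$. Hence, for $c'$ and then $N$ large,
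$$f(p)\le C'k^C\sqrt\delta\,\big(b(p)+f(p')\big)\le\big(b(p)+f(p')\big)/p .$$
Iterate this inequality. The exponents grow geometrically, while $f$ grows at most polynomially in $p$ because $T_{k+1}$ has polynomial growth. The remainder therefore vanishes, leaving $f(p)\le b(p)\sum_{i\ge0}C'^i/p^{i+1}\le b(p)$. ∎

*Proof of Theorem 2.* Take $p=\Lambda^6$, so that $A\le\sqrt R\Lambda^C$. Returning to the original coordinates costs a factor $\|H\|^{1/2}\lesssim1$ per derivative. Factors $k^{Ck}$ are absorbed in $\Lambda^{Ck}$. This proves the claim for $\Phi$ when $k\ge2$. The cases $k\le1$ follow from Assumption 1 and the Gaussian Poincaré inequality.

Let $\chi$ be $\tanh$ or $\tanh^2$, so that $|\chi^{(\nu)}(t)|\le C^\nu\nu!\,e^{-|t|}$ for $\nu\ge1$. In Faà di Bruno's formula for $\chi(sz_j)$, a term with block sizes $n_1,\dots,n_\nu$ has Hilbert–Schmidt norm, in the frame, at most
$$s^\nu|\chi^{(\nu)}(sz_j)|\,h_j^{\nu/2}\prod_{n_i\ge2}\|S_{n_i+1}\|\le(C\nu^2\sqrt r)^\nu\prod_{n_i\ge2}\|S_{n_i+1}\| .$$
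Here we used $h_j\le r(6+|z_j|)$. Lemmas 7 and 8 give the claim.

Finally, a derivative of $H_s^{-1}$ is a sum of chains $(-s)^\nu H_s^{-1}\nabla^2\Phi_{\mathcal I_1}H_s^{-1}\cdots\nabla^2\Phi_{\mathcal I_\nu}H_s^{-1}$. Since $sH^{1/2}H_s^{-1}H^{1/2}\preceq I$, Lemma 6 bounds each chain by $(1+\|U\|)\prod\|S_{n_i+2}\|$. The claim follows in the same way. ∎

## B Proof of Theorem 3

**Lemma 9.** *Suppose $u$ satisfies the bound of Theorem 2. There is a polynomial $\hat u$ of degree at most $K=R^{3/2}\Lambda^C$ such that $\sum_{k\le2}\|\nabla^k(u-\hat u)\|_4\le\epsilon_0:=e^{-\Lambda^2/4}$.*

*Proof.* Let $v=(1+\mathsf N)u$ and $n=\lfloor\Lambda^2/2\rfloor-1$. From (4) and $\nabla\mathsf N=(\mathsf N+1)\nabla$ we get $\|\mathsf N^nv\|_4\le N^C(R\Lambda^C)^n$. With $t=1/(2R\Lambda^C)$, it follows that $\|(I-P_{e^{-t}})^nv\|_4\le N^C2^{-n}$. Thus $v$ is within $N^C2^{-n}$ of $P_{e^{-t}}g$, for some $g$ with $\|g\|_4\le2^nN^C$.

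We now map the disc to the lens, as in Eskenazis & Ivanisvili (2020). The function $\psi(y)=\tanh(\frac23\,\mathrm{artanh}\,y)$ does this, and $\psi(0)=0$. Hence $P_{\psi(y)}g=\sum_ky^kg_k$, where $g_k$ is a real polynomial of degree at most $k$. Cauchy's formula gives $\|g_k\|_4\le\|g\|_4$.

The point $y_0=\psi^{-1}(e^{-t})$ satisfies $1-y_0\ge\tanh^{3/2}(t/2)$. Truncating the series at $y_0$ after $K=Ct^{-3/2}\Lambda^2$ terms gives a polynomial $\hat v$ with $\|v-\hat v\|_4\le N^C2^{-n}$. Take $\hat u=(1+\mathsf N)^{-1}\hat v$ and apply (4). ∎

Let $F(x,H)=V(x)-\log\det H$, and let $F_\eta$ be its version with $\log_\eta$. Here $\eta=N^{-C_0}$ for a large universal $C_0$, and the factors $N^C$ below do not depend on $C_0$. Put
$$X_s=(s\nabla\Phi,\,H_s),\qquad\hat X_s=(s\nabla\hat\Phi,\,\hat H_s),$$
where $\hat H=\nabla^2\hat\Phi$ and $\hat H_s=(1-s)I+s\hat H$. The coefficients of $\nabla Q$ are at most $N^C$, because $\nabla^2Q\preceq4I$ and $\mathbb E_\pi\nabla V=0$.

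**Lemma 10.** *For each $s\in[0,1]$ there is a polynomial $Y_s$ of degree at most $K$ such that*
$$\|Y_s-\nabla F(X_s)\|_{L^2(\gamma)}+\|Y_s-\nabla F_\eta(\hat X_s)\|_{L^2(\mu)}\le N^C\eta .$$

*Proof.* Let $n=\lceil3\log_2(1/\eta)\rceil$. For $1\le i\le n$, put $t_{ji}=\tanh(sz_j/2^i)$ and $u_{ji}=t_{ji}^2$. Also put $W_s=H_s^{-1}$ and $E=H^{-1/2}$. The matrix $E$ is the average of $W_{s'}$ over the arcsine law of $s'$, so Lemma 9 applies to all these functions. We take the matrix approximants symmetric. The functions satisfy
$$u_{ji}=t_{ji}^2,\qquad t_{j,i-1}(1+u_{ji})=2t_{ji},\qquad H_sW_s=HW_1=I,\qquad W_1=E^2 .$$
Substitute the approximants. By Hölder's inequality, each residual is a polynomial of degree at most $2K$ with $L^2(\gamma)$ norm at most $N^C\epsilon_0$. Likewise, with $\hat z_j=z_j(\nabla\hat\Phi)$, the polynomial $\hat t_{jn}-s\hat z_j/2^n$ has norm at most $N^C8^{-n}$. These $L^2$ norms, and the $L^4$ norms of the approximants, are the same under $\mu$.

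By Markov's inequality, outside an event of $\mu$-probability $N^C\eta^4$:

- all residuals are at most $\sqrt{\epsilon_0}$;
- $|\hat t_{jn}-s\hat z_j/2^n|\le4^{-n}$;
- $|\hat z_j|$, $|\hat H|$ and $|\hat W_1|$ are at most $1/(2\eta)$.

Work outside this event. The doubling map $t\mapsto2t/(1+t^2)$ is $2$-Lipschitz, so
$$|\hat t_{j1}-\tanh(s\hat z_j/2)|\le C2^n(\sqrt{\epsilon_0}+4^{-n}+\eta^{-3}8^{-n})\le\eta .$$
Also $\hat H$ is invertible, $\|\hat H^{-1}\|\le1/\eta$, and $\hat H^{-1}=\hat E^2+O(\sqrt{\epsilon_0}/\eta)$. The eigenvalues of $\hat H^{-1}$ have modulus at least $2\eta$, so they are positive. Thus $\hat H_s\succeq\eta I$ and $|\hat W_s-\hat H_s^{-1}|\le\eta$.

Since $\varphi'(t)=(1+\tanh(t/2))/2$, the polynomial
$$Y_s=\Big(\nabla Q(s\nabla\hat\Phi)+\sum_jc_ja_j\frac{1+\hat t_{j1}}2,\ -\hat W_s\Big)$$
is within $N^C\eta$ of $\nabla F_\eta(\hat X_s)$ outside the exceptional event. On that event the $\nabla Q$ terms still cancel, and the rest of $\nabla F_\eta$ is bounded by $N^C/\eta$. The rest of $Y_s$ has $L^4(\mu)$ norm at most $N^C$. So the event contributes at most $N^C\eta$ in $L^2(\mu)$. The bound under $\gamma$ is immediate from Lemma 9. ∎

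*Proof of Theorem 3.* Write
$$F_\eta(\hat X_1)=F(0,I)+\int_0^1\langle\hat X_1-(0,I),\nabla F_\eta(\hat X_s)\rangle\,ds .$$
Take $\mathbb E_\mu$, replace the gradient by $Y_s$, change $\mu$ to $\gamma$, and replace $Y_s$ by $\nabla F(X_s)$. By Lemmas 9 and 10 and (2),
$$J(\hat\Phi)=\mathbb E_\gamma F(X_1)\pm N^C\eta=\tfrac d2\log(2\pi e)-\log Z\pm N^C\eta .$$

Give polynomials of degree at most $K$, modulo constants, the norm $(\mathbb E_\gamma|\nabla\Psi|^2+\mathbb E_\gamma|\nabla^2\Psi|^2)^{1/2}$. We minimize $J$ over a centered ball of radius $N^C$ that contains $\hat\Phi$. For $\Psi$ in this ball, let $\Upsilon=\Psi-\hat\Phi$. Convexity, followed by the same replacements at $s=1$, gives
$$J(\Psi)-J(\hat\Phi)\ge\mathbb E_\mu\langle\nabla F_\eta(\hat X_1),(\nabla\Upsilon,\nabla^2\Upsilon)\rangle\ge-\mathbb E_\gamma L\Upsilon-N^C\eta=-N^C\eta .$$
The last step is Stein's identity (3). Hence $\min J$ determines $\log Z$ within $N^C\eta$. The objective is $N^C/\eta$-Lipschitz on the ball. Projected subgradient descent therefore finds this value in $\mathrm{poly}(N)$ steps, each of cost $N^{O(K)}$.

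Nothing above depends on the particular constant $4$ in Assumption 1. We can thus also compute the normalizing constant of $V-tv^\top x$, for $|v|\le2$ and $t=N^{-C}$, to any inverse polynomial accuracy. Finite differences give the entries of $M(V)/Z$. Its least eigenvalue is at least $N^{-C}$, so this yields accuracy $1/N$. ∎

## C Proof of Theorem 4

Set $R_0=d^{2/5}\Lambda^2$, $\theta=1-1/(10\Lambda)$ and $i_*=\lceil10\Lambda^2\rceil$, so that $N\le\theta^{-i_*}\le N^2$. *Softening* a term replaces $c_j\varphi(z_j)$ by $(c_j/\theta)\varphi(\theta z_j)$. This increases the term by
$$\Delta_j(z_j),\qquad\Delta_j(t)=c_j\big(\varphi(\theta t)/\theta-\varphi(t)\big).$$
The function $\Delta_j$ is nonnegative, even and $c_j$-Lipschitz.

**Lemma 11.** *Let $O$ be a set of at most $N$ terms of a potential (1), each with $c_j\le N^2$ and $\mathrm{sd}(z_j)\ge R_0/2$. Then*
$$\mathbb E_\pi\exp\Big(\frac1{32}\sum_{j\in O}\Delta_j(z_j)\Big)\le\exp(60d/R_0+1).$$

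*Proof.* By Prékopa's theorem, the density of $z_j$ is $e^{-c_j\varphi}$ times a log-concave function. Its logarithmic derivative therefore drops by more than $0.4$ across $[-1,1]$. So the density decays at rate at least $0.2$ either to the right of $1$ or to the left of $-1$. Replacing $z_j$ by $-z_j$ changes $\varphi(z_j)$ by an affine function, which we absorb into $Q$. We may thus assume the first case.

The density is at most $1/\mathrm{sd}(z_j)$, so $\mathbb E(z_j)_+\le C/R_0$ and $\mathbb E|z_j|\ge R_0/8$. Hence $\mathbb Ez_j\le-R_0/10$.

Let $\beta=20/R_0$, $\bar x=\mathbb Ex$ and $x'=(1-\beta)x+\beta\bar x$. Then $z_j(x')\le(1-\beta)z_j(x)-2$. For $t\ge-10\Lambda$,
$$\varphi((1-\beta)t-2)\le(1-\beta)\varphi(t)-\tfrac14\varphi(-|t|).$$
For $t\le0$ this follows from $(1-\beta)t-2\le t-1$ and $\varphi(t-1)\le\varphi(t)/2$. For $t\ge0$ it follows from convexity and $\varphi(0)-\varphi(-2)>1/2$.

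If $|t|\le10\Lambda$, then $\Delta_j(t)\le c_je^{-\theta|t|}/\theta\le8c_j\varphi(-|t|)$. Otherwise $\Delta_j(t)\le N^{-2}$, and for $t<-10\Lambda$ also $c_j\varphi((1-\beta)t-2)\le N^{-2}$. In all cases,
$$c_j\varphi(z_j(x'))\le(1-\beta)c_j\varphi(z_j(x))-\Delta_j(z_j(x))/32+1/N .$$
The rest of $V$ is convex, and $V(\bar x)\le\min V+d$. Summing gives
$$V(x')\le V(x)+\beta d+1-\tfrac1{32}\sum_{j\in O}\Delta_j(z_j(x)).$$
Now use $\int e^{-V(x')}dx=(1-\beta)^{-d}Z$. ∎

**Nodes** A *node of level $i$* is a potential (1) with $Q\ge|x|^2/2$ and $\nabla^2Q\succeq I$, given together with a point $x^*$ such that $V(x^*)\le(i+2)N^2$. Each input term is either *open*, meaning softened exactly $i$ times, or *closed*. A closed term is never changed again, and it comes with two *guards*
$$N^3\varphi(y_j-C_1\Lambda)+N^3\varphi(-y_j-C_1\Lambda),\qquad y_j=(z_j-\bar z_j)/R_0 .$$
Here $|\bar z_j|\le N^C$, and $C_1$ is a large universal constant. There are no other terms.

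The input is a node of level $0$, with $x^*=0$. At every node $\mathbb EV\le N^3$, and all summands of $V$ are nonnegative. By downward induction on $i$, we compute $M(V)$ to accuracy $(i_*-i+1)N^{-2}$ for every node of level $i$.

**Obtaining a hint** A *hint* is a matrix $\tilde M$ with $\tilde M/2\preceq M(V)/Z\preceq2\tilde M$. We first show that an algorithm for level $i$ may assume a hint, using annealing as in Lovász & Vempala (2006).

The potentials $V_\lambda=V+\lambda|x-x^*|^2/2$ are also nodes of level $i$. Let $\beta_0=\|\nabla^2Q\|+\sum c_j|a_j|^2$, which bounds $\nabla^2V$. Since $V\ge0$, we have $|\nabla V(x^*)|^2\le2\beta_0N^3$. At $\lambda=N^6\beta_0$, the density ratio to $\mathcal N(x^*,I/\lambda)$ is therefore $1+o(1)$ in $L^2$.

Multiply $\lambda$ by $1-N^{-4}$ until it is below $N^{-5}$, and then set it to zero. At each step the potential changes by at most $N^{-4}(V_\lambda+N^3)$, so the density ratio is again $1+o(1)$ in $L^2$. Since $\mathbb E\ell^4\le C(\mathbb E\ell^2)^2$ for affine $\ell$, each such change multiplies $M/Z$ by $1+o(1)$ in the semidefinite order. Thus the Gaussian supplies the first hint, and each answer supplies the next. The number of calls is $N^C\log(2\beta_0)$.

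**The last level** At level $i_*$, open terms have $|a_j|\le1$, and $\mathrm{Cov}\,\pi\preceq I$. For a closed term, $\mathbb EV\le N^3$ and the guards give $\mathbb E|y_j|\le C_1\Lambda+1$. So the argument of every term, guards included, has standard deviation at most $CR_0\Lambda$. After centering and whitening with the hint, Assumption 1 holds with $R=CR_0\Lambda$ and $N^C$ in place of $N$. Theorem 3 applies.

**The inductive step** Let $i<i_*$. For each open term, use the hint to estimate $\mathbb E(z_j-\bar z)^2$. Let $\bar z_j$ minimize the estimate, with minimum $v_j^2$. Then $\mathrm{Var}\,z_j\ge v_j^2/2$ and $\mathbb E(z_j-\bar z_j)^2\le2v_j^2$.

Close the terms with $v_j\le R_0$. For large $C_1$, their new guards sum to at most $N^{-10}$ outside an event of probability $N^{-10}$. Let $O$ be the other open terms, and let $V^s$ be $V$ with these softened. With $f_j=e^{\Delta_j}-1$,
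$$e^{-V}=e^{-V^s}\prod_{j\in O}(1+f_j(z_j)).$$

Let $h=N^{-20}$, and approximate $f_j$ by the positive Gaussian mixture
$$g_j(z)=\sum_{t\in(h/\Lambda)\mathbb Z}\frac{f_j(t)}{\Lambda\sqrt{2\pi}}\,e^{-(z-t)^2/2h^2}.$$
Since $\log(1+f_j)$ is $N^2$-Lipschitz, Poisson summation gives $|g_j-f_j|\le N^{-17}(1+f_j)$. Expanding the product, we get pointwise
$$(1\pm N^{-15})\,e^{-V}=\sum_{S\subseteq O}\ \sum_{(t_j)_{j\in S}}p_{S,t}\,\exp\Big(-V^s-\sum_{j\in S}\frac{(z_j-t_j)^2}{2h^2}\Big), \tag{13}$$
where $p_{S,t}=\prod_{j\in S}f_j(t_j)/(\Lambda\sqrt{2\pi})\ge0$.

After normalization, (13) is a joint law of $(x,S,t)$. Given $x$, the events $j\in S$ are independent, with probabilities at most $\Delta_j(z_j)+N^{-16}$. Lemma 11 therefore also bounds $\mathbb E(1+1/32)^{|S|}$. Let $k=C(d/R_0+\Lambda)$. Outside an event of probability $CN^{-10}$, the new guards sum to at most $N^{-10}$, and
$$|S|\le k,\qquad\sum_{j\in O}\Delta_j(z_j)\le k,\qquad|z_j-t_j|\le h\Lambda\ \ (j\in S),\qquad V(x)\le\min V+C(d+\Lambda).$$
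Let $V_{S,t}$ be the potential in (13) plus the new guards. Outside this event, $V_{S,t}(x)\le(i+3)N^2-1$.

Enumerate all $(S,t)$ with $|S|\le k$ and $|t_j|\le N^C$. Minimize each $V_{S,t}$ to within $1$ by the ellipsoid method, and keep it if the value found is at most $(i+3)N^2$. The kept potentials are nodes of level $i+1$. Their mixture $\sum p_{S,t}e^{-V_{S,t}}$ is at most $(1+N^{-15})e^{-V}$ pointwise, and its mass is at least $(1-N^{-9})Z$. By Cauchy–Schwarz and the fourth moment bound, $\sum p_{S,t}M(V_{S,t})$ approximates $M(V)$ to accuracy $N^{-2}$. Accuracy is preserved by positive combinations, which completes the induction.

**Running time** The bound $\beta_0$ grows by at most a factor $N^C$ per level, so $\log\beta_0\le C\Lambda^3$ throughout. Each node thus makes $N^{O(k)}$ calls to the next level. The total cost is
$$N^{O(ki_*)}\exp(R_0^{3/2}\Lambda^C)\le\exp(d^{3/5}\Lambda^C).\qquad∎$$

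## D Proof of Corollary 5

Let $s(x)=\max_j(a_j^\top x+b_j)$ and $g(t)=\int_{s\le t}e^{-|x|^2/2}dx$. By Prékopa's theorem, $g$ is log-concave. The inscribed ball gives $g(-1/(2N))\ge e^{-N^3}$, and $g(0)\le(2\pi)^{d/2}$. Hence $g(t)\le g(0)e^{N^5t}$ for $t\ge0$.

Let $Z$ be the normalizing constant of
$$V(x)=|x|^2/2+\sum_j\varphi\big(N^8(a_j^\top x+b_j)-3\Lambda\big).$$
On $\mathcal P$ the sum is at most $N^{-2}$, so $Z\ge e^{-N^{-2}}g(0)$. Everywhere, the likelihood is at most $\min(1,e^{3\Lambda-N^8s(x)})$. This is the probability that $s(x)\le(3\Lambda+\xi)/N^8$ for a standard exponential variable $\xi$. Therefore
$$Z\le\mathbb E\,g\big((3\Lambda+\xi)/N^8\big)\le(1+N^{-2})\,g(0).$$
Theorem 4, with $N^C$ in place of $N$, now computes $\gamma(\mathcal P)=(2\pi)^{-d/2}g(0)$. For the volume, apply this to $N^{-2}\mathcal P$, on which the Gaussian density is constant up to a factor $e^{N^{-2}}$. ∎
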